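# The sample complexity of learning weighted sums of Bernoullis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn the distribution of $f(X)$ to total variation distance $\epsilon$, where $f$ is known and $X$ is drawn from an unknown product distribution over $\{0,1\}^n$. Daskalakis, Diakonikolas and Servedio showed that $O((n/\epsilon^2)\log(n/\epsilon))$ samples always suffice, and that a weighted sum $f(x)=w\cdot x$ can require $\Omega(n)$. The distribution of $X$ itself is learnable from $O(n/\epsilon^2)$ samples, so one might expect the logarithm to be removable.

Our main result is that it is not, even for weighted sums. For integer weights of $b$ bits, the worst-case sample complexity is $\Theta(n\log b/\epsilon^2)$ whenever $\log^2 n\le b\le n$ and $b^{-1/4}\le\epsilon\le 1/3$. Both the upper and the lower bound are new. Thus a weighted sum of independent bits can be harder to learn than the bits themselves, by a factor of order $\log n$. We also show that the worst case over all transformations is $\Theta(n\log n/\epsilon^2)$ for every $\epsilon\le1/3$. The hard weights encode a spin glass just above its critical temperature.

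## 1 Introduction

We study the model of learning transformed product distributions, introduced by Daskalakis, Diakonikolas and Servedio [DDS11]. A function $f$ on $\{0,1\}^n$ is given to the learner. For $p\in[0,1]^n$, let $f(p)$ denote the distribution of $f(X)$, where the $X_i$ are independent bits with means $p_i$. The learner sees independent draws from $f(p)$ for an unknown target $p$. It *succeeds* if it outputs a distribution within total variation distance $\epsilon$ of $f(p)$, and it is *proper* if its output has the form $f(\hat p)$.

We write $s(f,\epsilon)$ for the least number of samples with which some learner succeeds with probability at least $9/10$ on every target. Neither the running time nor the form of the hypothesis is restricted.

### 1.1 Motivation, examples, and earlier work

A transformation affects the learner in two opposite ways. It makes each sample less informative, and it also leaves less to be learned. Does the second effect always compensate for the first?

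**Examples.** If $f(x)=\sum_i2^ix_i$, then the learner sees all of $X$, and $s(f,\epsilon)=\Theta(n/\epsilon^2)$ (see [DMR20, Theorem 1.3], with the empty graph). If $f(x)=\sum_ix_i$, then $s(f,\epsilon)$ is bounded independently of $n$. This is the main theorem of [DDS11], later sharpened in [DDS12, DKS16]. If $f(x)=\sum_{i>n/2}ix_i$, then $\Omega(n)$ samples are needed for constant $\epsilon$ [DDS11, Theorem 3].

**Earlier work.** For arbitrary $f$, [DDS11, Theorem 1] gives $s(f,\epsilon)=O((n/\epsilon^2)\log(n/\epsilon))$. For sums with $k$ distinct weights, the same paper gives $k\log n\cdot\tilde O(1/\epsilon^2)$. We know of no published lower bound, for any $f$, that exceeds the $\Omega(n/\epsilon^2)$ of the first example.

The closest later work is by De, Long and Servedio [DLS18]. They consider sums of arbitrarily many independent variables supported on a known set of $k\ge4$ nonnegative integers, with largest element $a_k$. For constant $k$ and small constant $\epsilon$, they show that the worst-case sample complexity is $\Theta(\log\log a_k)$. Our bounds have the same doubly logarithmic dependence on the weights, but for a different reason. Their lower bound uses equidistribution and a very large number of summands. We need a lower bound that exceeds the number of summands.

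### 1.2 Results and techniques

**A superlinear lower bound for weighted sums.** Our main result is the following.

**Theorem 1 (Lower bound for weighted sums).** *There is a constant $c>0$ such that the following holds for all large $n$. Let $b$ be an integer with $\log^2n\le b\le n$, and let $b^{-1/4}\le\epsilon\le1/3$. Then there are integers $0\le w_i<2^b$ such that every learner for $f(x)=w\cdot x$ that uses at most $cn\log b/\epsilon^2$ samples succeeds, on some target, with probability at most $b^{-cn}$.*

For constant $\epsilon$, weights of quasi-polynomial size can therefore force $\Omega(n\log\log n)$ samples, and weights of $n^{0.01}$ bits can force $\Omega(n\log n)$. Applying the theorem to $k-1$ of the variables also shows that the factor $k\log n$ in the bound for $k$ distinct weights is optimal when $k\ge n^{\Omega(1)}$.

To prove the theorem we need $b^{\Omega(n)}$ distributions that are pairwise $\Omega(\epsilon)$-far apart, although a sample carries only $O(\epsilon^2)$ information about which one it came from. So small relative changes in the $p_i$ must matter about as much as large ones.

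We place a hidden bit on each vertex of a complete graph, and reveal a very noisy parity for each edge. This is the censored block model (see [ABBS14]), and its likelihood is a Sherrington–Kirkpatrick partition function. Near the critical noise level, the variance of the likelihood is only polynomially large, and almost all of it comes from large unions of cycles. A product along many edges is sensitive to small changes in its factors, which gives the sensitivity we need. A few random parity constraints then scale the variance down, and a fourth moment bound turns $L_2$ separation into total variation separation. Finally, we implement the model by one integer linear form in which a constant fraction of the variables carry free parameters.

The expansion of this partition function over cycles is due to Aizenman, Lebowitz and Ruelle [ALR87]. The link between its fluctuations and its sensitivity to perturbations appears in [Asp08, Cha14]; see [DK26] for the near-critical regime. We prove all the estimates on it that we use.

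**Matching upper bounds.** The generic bound of [DDS11] can be improved in two ways.

**Theorem 2 (Upper bounds for any $f$).** *Let $n\ge2$ and $0<\epsilon\le1/3$, and let $f$ be any function on $\{0,1\}^n$.*

*(i) There is a proper learner for $f$ that uses $O(n\log n/\epsilon^2)$ samples.*

*(ii) If $f$ takes at most $2^b$ values, where $b\ge\log n$, then there is a proper learner that uses $O((n/\epsilon^2)\log(b/\epsilon))$ samples.*

Part (i) is a routine VC-dimension argument. Part (ii) rounds the $p_i$ at random to a coarse grid. This may change the distribution of $X$ almost completely, but it barely changes the distribution of any fixed function of $X$ with low entropy.

A sum with $b$-bit weights takes at most $n2^b$ values, so Theorems 1 and 2 match.

**Corollary 3.** *For $n,b,\epsilon$ as in Theorem 1, the maximum of $s(w\cdot x,\epsilon)$ over integer weights $0\le w_i<2^b$ is $\Theta(n\log b/\epsilon^2)$.*

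**General transformations.** If $f$ need not be linear, then one function is hard at all small accuracies, and its range can have polynomial size.

**Theorem 4 (Lower bound at every accuracy).** *For all large $n$ and all integers $b$ with $2\log n\le b\le n$, there is an $f:\{0,1\}^n\to\{0,1\}^b$ such that $s(f,\epsilon)=\Omega(n\log b/\epsilon^2)$ for every $0<\epsilon\le10^{-8}$.*

Taking $b=n$ in Theorems 1 and 4, we obtain
$$\max_f s(f,\epsilon)=\Theta(n\log n/\epsilon^2)\qquad\text{for all }0<\epsilon\le1/3 .$$
So in the generic bound of [DDS11], the term $\log(1/\epsilon)$ can be removed and the term $\log n$ cannot.

## 2 Preliminaries

All distributions in the learning problems have finite support. We write $\log$ for the base-2 logarithm and measure information in nats. Implied constants are absolute. We use
$$d_{\rm TV}(\mathbb P,\mathbb Q)=\tfrac12\sum_y|\mathbb P(y)-\mathbb Q(y)|,\qquad 1+\chi^2(\mathbb P\|\mathbb U)=\sum_y\frac{\mathbb P(y)^2}{\mathbb U(y)}.$$
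The second quantity is multiplicative over product distributions. If $\mathbb P\le\exp(\eta)\,\mathbb Q$ pointwise, then
$$d_{\rm TV}(\mathbb P,\mathbb Q)\le\eta,\qquad 1+\chi^2(\mathbb P\|\mathbb U)\le\exp(2\eta)\,\big(1+\chi^2(\mathbb Q\|\mathbb U)\big).\tag{1}$$
The first inequality holds because $\mathbb P-\mathbb Q\le(1-\exp(-\eta))\mathbb P$.

Our lower bounds use a standard $\chi^2$ form of Fano's inequality (cf. [Gun11]).

**Lemma 5.** *Let $\{\mathbb P_\alpha\}_{\alpha\in\mathcal C}$ have pairwise distances greater than $2\epsilon$. Suppose that $1+\chi^2(\mathbb P_\alpha\|\mathbb U)\le\exp(\beta)$ for some $\mathbb U$ and all $\alpha$. Then a learner with $s\le\ln|\mathcal C|/(2\beta)$ samples succeeds on some $\mathbb P_\alpha$ with probability at most $|\mathcal C|^{-1/4}$.*

**Proof.** Fix the learner's coins, and let $A_\alpha$ be the set of sample sequences on which its output is $\epsilon$-close to $\mathbb P_\alpha$. These sets are disjoint. Two applications of Cauchy–Schwarz give
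$$\frac1{|\mathcal C|}\sum_\alpha\mathbb P_\alpha^{s}(A_\alpha)\le\frac{\exp(s\beta/2)}{|\mathcal C|}\sum_\alpha\mathbb U^s(A_\alpha)^{1/2}\le\frac{\exp(s\beta/2)}{|\mathcal C|^{1/2}}\le|\mathcal C|^{-1/4}.$$
Now average over the coins. ∎

**Fact 6 (Gilbert–Varshamov).** *Over an alphabet of size $a\ge64$, there are at least $a^{r/3}$ words of length $r$ such that any two differ in at least $r/2$ positions.*

To see this, choose words greedily. Each choice excludes at most $2^ra^{r/2}\le a^{2r/3}$ words.

## 3 Two generic upper bounds

### 3.1 Removing the factor $\log(1/\epsilon)$

**Proof of Theorem 2(i).** We use the minimum distance estimate of Yatracos [Yat85]. Let $\mathcal A$ consist of the sets $\{y:f(p)(y)>f(p')(y)\}$ for $p,p'\in[0,1]^n$. For fixed $y$, membership is decided by the sign of a polynomial of degree at most $n$ in the $2n$ variables $(p,p')$.

By Warren's theorem [War68, GJ95], $r\ge v$ polynomials of degree at most $n$ in $v$ real variables have at most $(22nr/v)^v$ sign patterns. So if $\mathcal A$ shatters $r\ge2n$ points, then $2^r\le(11r)^{2n}$. Hence $\mathcal A$ has VC dimension $V=O(n\log n)$.

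The empirical distribution $\mathbb P_s$ of $s$ samples satisfies $\mathbf E\max_{A\in\mathcal A}|\mathbb P_s(A)-f(p)(A)|=O(\sqrt{V/s})$ [DL01, Chapters 3–4]. With $s=O(V/\epsilon^2)$, this maximum is at most $\epsilon/2$ with probability at least $9/10$.

Output a vector $\hat p$ that minimizes $\max_{A\in\mathcal A}|\mathbb P_s(A)-f(\hat p)(A)|$. Then $f(\hat p)$ and $f(p)$ differ by at most $\epsilon$ on every set in $\mathcal A$. One of these sets attains their total variation distance. ∎

### 3.2 Small covers for transformations of low entropy

**Lemma 7.** *Let $p\in(0,1)^n$ and $0<\delta<1$, and let $Y\sim f(p)$. Let $\tilde p_1,\dots,\tilde p_n$ be independent and finitely supported, with $\mathbf E\tilde p_i=p_i$ and $|\tilde p_i-p_i|\le\delta\min(p_i,1-p_i)$. Then*
$$\mathbf E\,\mathrm{KL}\big(f(\tilde p)\,\|\,f(p)\big)\le\delta H(Y).$$

**Proof.** We compare with an erasure channel, as is common in proofs of strong data processing inequalities (see [PW17]). Draw $\tilde p$, then draw $X$ with means $\tilde p$, and put $Y=f(X)$. Marginally, $X$ is a product distribution with means $p$. So the left side of the inequality equals $I(\tilde p;Y)$.

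Given $X$, the $\tilde p_i$ are independent. The conditional law of $\tilde p_i$ has density $\tilde p_i/p_i$ or $(1-\tilde p_i)/(1-p_i)$ with respect to its prior law, and both are at least $1-\delta$. We can therefore generate $\tilde p$ from $X$ as follows. Put each $i$ in a set $S$ independently with probability $\delta$. For $i\notin S$, draw $\tilde p_i$ from its prior. For $i\in S$, draw it from a residual law that depends only on $X_i$. By data processing, $I(\tilde p;Y)\le\mathbf E_S\,I(X_S;Y)$.

Since the $X_i$ are independent, for each fixed $S$ we have
$$I(X_S;Y)=\sum_{i\in S}I(X_i;Y,X_{S\cap[i-1]})\le\sum_{i\in S}I(X_i;Y,X_{[i-1]}).$$
The expectation of the right side over $S$ is $\delta I(X;Y)=\delta H(Y)$. ∎

**Proof of Theorem 2(ii).** Let $\delta=\epsilon^2/b$. Form a grid from the numbers $\frac12(1+\delta)^{-j}$ and $1-\frac12(1+\delta)^{-j}$, for $0\le j\le\lceil\ln(n/\epsilon)/\ln(1+\delta)\rceil$. Since $b\ge\log n$, the grid has $(b/\epsilon)^{O(1)}$ points.

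Given $p$, first move each $p_i$ to the nearest point of $[\epsilon/n,1-\epsilon/n]$. This changes $f(p)$ by at most $\epsilon$. Then round each coordinate independently, and without bias, to one of its two neighbors in the grid. By Lemma 7, some outcome of the rounding has KL divergence at most $\delta b=\epsilon^2$. By Pinsker's inequality, it changes the distribution by at most $\epsilon$.

The grid vectors thus give a $2\epsilon$-cover of $\{f(p)\}$ of size $(b/\epsilon)^{O(n)}$. By [DDS11, Section 3.1], a $\gamma$-cover of size $N$ yields a proper learner with accuracy $6\gamma$ that uses $O(\gamma^{-2}\log N)$ samples. Rescaling $\epsilon$ finishes the proof. ∎

## 4 Weighted sums can require $\Omega(n\log b/\epsilon^2)$ samples

We first build an ideal family of distributions, using arithmetic modulo 2 and slightly dependent bits (Sections 4.1–4.3). We then show that a weighted sum of independent bits imitates this family (Sections 4.4 and 4.5). Three counting lemmas are proved in Section 4.6.

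Throughout this section $q$ is a sufficiently large integer, and
$$\ell=q^3,\quad d=q^4,\quad L=q^5,\quad m=q^{16},\quad T=q^{29},\quad t=\frac{1-1/d}{m},\quad\epsilon_0=10^{-7}.$$
Let $E$ be the edge set of the complete graph on $[m]$, and let $N=|E|$. The integer $B\ge1$ is arbitrary for now. We have not tried to optimize any constants.

### 4.1 An ideal family of distributions

**One edge.** An edge has a parameter $\alpha\in\{1/q,2/q,\dots,1\}^B$. Independently for each $j\in[B]$, draw a pair of bits $(A_j,A_j')$. It takes the values $(0,0),(1,0),(0,1),(1,1)$ with probabilities proportional to
$$1,\qquad\frac{1+\alpha_j}{2B},\qquad\frac{1-\alpha_j}{2B},\qquad\frac1{4B^2}.\tag{2}$$
The *label* of the edge is
$$z=\sum_{j=1}^B(B+j)(A_j+A_j').$$
The weights $B+j$ are borrowed from the lower bound of [DDS11].

Each $A_j+A_j'$ has the law $\mathrm{Bin}(2,1/(2B+1))$. So the law $\pi$ of $z$ does not depend on $\alpha$. Norms and inner products of functions of $z$ are taken in $L_2(\pi)$. Define
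$$\psi_\alpha(z)=\mathbf E\big[(-1)^{\sum_jA_j'}\mid z\big],\qquad\theta_\alpha=\sqrt t\,\psi_\alpha/\|\psi_\alpha\|.$$

**Lemma 8.** *We have $\|\psi_\alpha\|^2\ge1/3$. Consequently $\|\theta_\alpha\|^2=t$, and $\theta_\alpha^2\le3t\le1/2$ pointwise. If $\alpha$ and $\alpha'$ differ in a fraction $\phi$ of their coordinates, then*
$$\langle\theta_\alpha,\theta_{\alpha'}\rangle^2\le t^2\Big(1-\frac{\phi}{9q^2}\Big).$$

**Proof.** We have $\pi(0)=(1+1/(2B))^{-2B}\ge1/3$ and $\psi_\alpha(0)=1$. Together with $|\psi_\alpha|\le1$, this gives the first two sentences.

Any two of the weights sum to more than $2B$. So, for $j\in[B]$, the label is $B+j$ exactly when one of $A_j,A_j'$ is 1 and every other bit is 0. Hence $\pi(B+j)=\pi(0)/B$ and $\psi_\alpha(B+j)=\alpha_j$.

Write $\psi,\psi'$ for $\psi_\alpha,\psi_{\alpha'}$. Keeping only the pairs $(0,B+j)$ in Lagrange's identity gives
$$\|\psi\|^2\|\psi'\|^2-\langle\psi,\psi'\rangle^2=\sum_{z<z'}\pi(z)\pi(z')\big(\psi(z)\psi'(z')-\psi(z')\psi'(z)\big)^2\ge\frac1{9B}\sum_j(\alpha_j-\alpha_j')^2\ge\frac\phi{9q^2}.$$
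Divide by $\|\psi\|^2\|\psi'\|^2\le1$. ∎

Finally, draw an independent bit $R$ with $\mathbf E(-1)^R=\sqrt t/\|\psi_\alpha\|$, and put $\xi=R+\sum_jA_j'$. Then $\mathbf E[(-1)^\xi\mid z]=\theta_\alpha(z)$.

**One block.** Fix sets $V_1,\dots,V_k\subseteq E$, to be chosen later. Each edge $e\in E$ has its own parameter, its own function $\theta_e$, and an independent pair $(z_e,\xi_e)$ drawn as above. Draw independent fair bits $u_1,\dots,u_m$ and $v_1,\dots,v_k$. For $e=\{i,i'\}$, let
$$I_e=\xi_e+u_i+u_{i'}+\sum_{a:\,e\in V_a}v_a,\qquad y_e=I_e\bmod2.\tag{3}$$
The block outputs $(z_e,y_e)_{e\in E}$. Its *reference distribution* makes all these coordinates independent, with $z_e\sim\pi$ and $y_e$ uniform.

Call $S\subseteq E$ *even* if every vertex has even degree in $S$. Let $\mathcal D$ be the collection of even sets $S$ for which every $|S\cap V_a|$ is even. Averaging over $u$ and $v$ shows that $\mathbf E[(-1)^{\sum_{e\in S}y_e}\mid z]$ equals $\prod_{e\in S}\theta_e(z_e)$ if $S\in\mathcal D$, and equals 0 otherwise. By Fourier inversion, the density of the block with respect to the reference distribution is
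$$h=\sum_{S\in\mathcal D}F_S,\qquad F_S=\prod_{e\in S}\theta_e(z_e)(-1)^{y_e}.$$
Let primes denote a second choice of parameters. Under the reference distribution,
$$\mathbf E[F_SF'_{S'}]=\mathbf 1\{S=S'\}\prod_{e\in S}\langle\theta_e,\theta_e'\rangle.\tag{4}$$
In particular $\mathbf EF_S^2=t^{|S|}$, whatever the parameters are.

**The family.** For $\alpha\in\{1/q,\dots,1\}^{[T]\times E\times[B]}$, let $\mathbb I_\alpha$ be the joint law of $T$ independent blocks with these parameters. Let $\mathbb U$ be the product of their reference distributions.

### 4.2 The variance comes from sets of medium size

For nonnegative edge weights $x=(x_e)$, let $Z(x)=\sum_{S\text{ even}}\prod_{e\in S}x_e$. A scalar argument means that all edges have that weight. Call an even set $S$ *medium* if $\ell\le|S|\le L$, and let $Z_0=\sum_{S\text{ medium}}t^{|S|}$. The next three lemmas are proved in Section 4.6.

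**Lemma 9.** *If $\rho=(2\sum_ex_e^2)^{1/2}<1$, then $Z(x)\le(1-\rho)^{-1/2}$.*

**Lemma 10.** *We have $q^2/10\le Z_0\le q^2$ and $Z(t)-Z_0\le5q^{3/2}$.*

Call a quadruple $(S_1,\dots,S_4)$ of medium sets *balanced* if every edge lies in an even number of them.

**Lemma 11.** *The sum of $t^{|S_1\cup\dots\cup S_4|}$ over all balanced quadruples is at most $d^8=q^{32}$.*

Write $h=1+g+r$. Here $g$ is the sum of $F_S$ over the medium sets in $\mathcal D$, and $r$ is the sum over the other nonempty sets in $\mathcal D$. Put $\mu=\mathbf Eg^2$ and $\nu=\mathbf Er^2$, with expectations under the reference distribution. By (4), these are the sums of $t^{|S|}$ over the corresponding sets, so they do not depend on the parameters.

**Lemma 12.** *Let $0\le k\le\sqrt q$ and $K=2^k$. There are sets $V_1,\dots,V_k$ such that, for all parameters,*
$$\frac{Z_0}{2K}\le\mu\le\frac{3Z_0}{2K},\qquad\nu\le\frac{400\mu}{\sqrt q},\qquad\mathbf Eg^4\le T\mu^2.$$

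**Proof.** Choose the $V_a$ independently and uniformly. A nonempty even set lies in $\mathcal D$ with probability $1/K$. These events are pairwise independent, because two distinct nonzero vectors over $\mathbb F_2$ are linearly independent.

So $\mu$ has mean $Z_0/K$ and variance at most $t^\ell Z_0/K$. By Chebyshev's inequality, the first assertion fails with probability at most $4Kt^\ell/Z_0\le1/4$. By Lemma 10 and Markov's inequality, $\nu\le20q^{3/2}/K$ except with probability at most $1/4$.

Let $\Phi$ be the part of the sum in Lemma 11 that comes from quadruples in $\mathcal D^4$ whose members are not all equal. Its mean is at most $q^{32}/K^2$. So $\Phi\le4q^{32}/K^2$ except with probability at most $1/4$.

Fix a choice for which none of the three failures occurs. Then
$$\mu\ge\frac{q^2}{20K}\ge2\cdot2^{-\sqrt q}.\tag{5}$$
This gives the stated bound on $\nu$, and also $\Phi\le1600q^{28}\mu^2$.

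Now expand $\mathbf Eg^4$. Unbalanced quadruples contribute 0, since the $y_e$ are uniform. In a balanced quadruple, each edge of the union contributes a factor $\mathbf E\theta_e^2=t$ or $\mathbf E\theta_e^4\le t/2$. So the quadruples whose members are not all equal contribute at most $\Phi$. The others contribute at most $2^{-\ell}\mu\le\mu^2$. Hence $\mathbf Eg^4\le(1600q^{28}+1)\mu^2\le T\mu^2$. ∎

### 4.3 From $L_2$ distance to total variation distance

**Proposition 13.** *Let $2^{-q^{1/3}}\le\epsilon\le\epsilon_0$. There are sets $V_1,\dots,V_k$ with $k\le\sqrt q$, and a set $\mathcal C$ of at least $q^{TNB/3}$ parameter arrays, such that for all distinct $\alpha,\alpha'\in\mathcal C$,*
$$1+\chi^2(\mathbb I_\alpha\|\mathbb U)\le\exp(2\cdot10^6\epsilon^2),\qquad d_{\rm TV}(\mathbb I_\alpha,\mathbb I_{\alpha'})\ge3\epsilon.$$

**Proof.** Let $K=2^k$ be the largest power of two with $TZ_0/(2K)\ge(300\epsilon)^2$. Then $1\le K\le q^{31}/\epsilon^2\le2^{\sqrt q}$. Take the sets $V_a$ from Lemma 12, and put $\sigma=\sqrt{T\mu}$. By the choice of $K$,
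$$300\epsilon\le\sigma\le900\epsilon\le10^{-4}.$$
Since $\nu\le\mu$, we have $1+\chi^2(\mathbb I_\alpha\|\mathbb U)=(1+\mu+\nu)^T\le\exp(2\sigma^2)$. This proves the first bound.

Take $\mathcal C$ from Fact 6, and fix distinct $\alpha,\alpha'\in\mathcal C$. Call a block *far* if the two arrays differ in at least a quarter of its $NB$ coordinates. The arrays differ in at least half of all coordinates, so at least $T/3$ blocks are far. All expectations and norms below are under $\mathbb U$.

*Step 1: in a far block, $g$ and $g'$ are almost orthogonal.* Put $x_e=|\langle\theta_e,\theta_e'\rangle|$. By Lemma 8 and $2Nt^2\le1$,
$$\Big(2\sum_ex_e^2\Big)^{1/2}\le\Big(1-\frac1{36q^2}\Big)^{1/2}\le1-\frac1{72q^2}.$$
Let $\lambda=1+1/(144q^2)$. Lemma 9 gives $Z(\lambda x)\le12q$. Medium sets have at least $\ell=q^3$ edges, so (4) and (5) give
$$|\mathbf E[gg']|\le\lambda^{-\ell}Z(\lambda x)\le12q\exp(-q/288)\le\mu/2 .$$
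Thus $\mathbf E(g-g')^2\ge\mu$ in every far block.

*Step 2: the sum over blocks is large in $L_1$.* Index the blocks by $\tau$, and let $G=\sum_\tau(g_\tau-g_\tau')$. The summands are independent and have mean zero, so Step 1 gives $\mathbf EG^2\ge\sigma^2/3$.

Each summand has second moment at most $4\mu$. By Lemma 12, it has fourth moment at most $16T\mu^2$. Therefore
$$\mathbf EG^4\le3(4T\mu)^2+16T^2\mu^2=64\sigma^4.$$
Hölder's inequality gives $\|G\|_1\ge(\mathbf EG^2)^{3/2}/(\mathbf EG^4)^{1/2}\ge\sigma/42$.

*Step 3: the other terms are small.* The density of $\mathbb I_\alpha$ is
$$\prod_\tau(1+g_\tau+r_\tau)=1+\sum_\tau g_\tau+\sum_\tau r_\tau+\Gamma,$$
where $\Gamma$ collects the products that involve two or more blocks. We have $\|\sum_\tau r_\tau\|_2=\sqrt{T\nu}\le20\sigma q^{-1/4}$. By orthogonality and $T(\mu+\nu)\le1$,
$$\|\Gamma\|_2^2=(1+\mu+\nu)^T-1-T(\mu+\nu)\le T^2(\mu+\nu)^2\le4\sigma^4.$$
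The same bounds hold for $\alpha'$. Hence
$$2\,d_{\rm TV}(\mathbb I_\alpha,\mathbb I_{\alpha'})\ge\frac\sigma{42}-40\sigma q^{-1/4}-4\sigma^2\ge\frac\sigma{50}\ge6\epsilon.\qquad∎$$

### 4.4 From the ideal family to a weighted sum

**Proposition 14.** *Let $n$ be large, let $b$ be an integer with $\log^{3/2}n\le b\le n$, and let $b^{-1/4}\le\epsilon\le\epsilon_0$. There is a function $f(x)=w\cdot x$ on $\{0,1\}^n$, with nonnegative integer weights and all values below $2^b$, that has the following property. For some distribution $\mathbb U^*$, there are $b^{\Omega(n)}$ targets $p_\alpha$ such that, for $\alpha\ne\alpha'$,*
$$1+\chi^2(f(p_\alpha)\|\mathbb U^*)\le\exp(3\cdot10^6\epsilon^2),\qquad d_{\rm TV}(f(p_\alpha),f(p_{\alpha'}))>2\epsilon.\tag{6}$$

**Proof.** Let $q=\lfloor b^{1/400}\rfloor$, so that $TN\le q^{61}\le b^{1/6}$. Let $B=\lfloor n/(4TN)\rfloor\ge n/(8TN)$. Since $\epsilon\ge(q+1)^{-100}$, Proposition 13 applies. It gives $|\mathcal C|\ge q^{n/24}=b^{\Omega(n)}$.

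*The variables.* The input variables include all the bits $A_j,A_j',R,u_i,v_a$ of all the edges and blocks. Let $\Lambda$ be the power of two in $[n^3,2n^3)$. Each edge of each block also gets $\log\Lambda$ variables, which are the binary digits of a number $M_e$. The total number of variables is
$$T(m+k)+TN(2B+1+\log\Lambda)\le4TNB\le n.$$
Any remaining variables get weight 0 and mean 0.

*The weights.* For each edge of each block, with $I_e$ as in (3), put
$$Y_e=z_e+n^2(I_e+2M_e).$$
This is a linear form in the input bits, with nonnegative integer coefficients. Writing $M_e'=M_e+\lfloor I_e/2\rfloor$, we have
$$Y_e=z_e+n^2y_e+2n^2M_e'.$$
On every input, $z_e\le4B^2<n^2$ and $I_e\le B+k+3\le2n$. So $M_e'<\Lambda+n$ and $Y_e<n^6$, and $Y_e$ determines $(z_e,y_e,M_e')$.

List these forms as $Y_0,\dots,Y_{TN-1}$, and define
$$f(x)=\sum_{i=0}^{TN-1}n^{6i}\,Y_i .$$
Then $f(x)$ is an injective encoding of the array $(z,y,M')$. Its values are below $2^b$, because $6TN\log n\le6b^{5/6}\le b$.

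*The targets.* Under $p_\alpha$, the bits $u_i$, the bits $v_a$ and the digits of each $M_e$ are fair. Each $R$ has the bias specified in Section 4.1. The bits $A_j$ and $A_j'$ are now independent, with odds $(1+\alpha_j)/(2B)$ and $(1-\alpha_j)/(2B)$ of being 1.

*Comparison with the ideal family.* The law of $(A_j,A_j')$ is given by (2), except that the last entry is lowered to $(1-\alpha_j^2)/(4B^2)$. It is therefore pointwise at most $1+1/(4B^2)$ times the ideal law. There are $TNB$ pairs, so the law $\mathbb Q_\alpha$ of $(z,y)$ under $p_\alpha$ satisfies
$$\mathbb Q_\alpha\le\exp\big(TN/(4B)\big)\,\mathbb I_\alpha.\tag{7}$$

Now condition on all variables other than the digits of the $M_e$. This fixes $(z,y)$. The $M_e'$ are then independent, and each is uniform on $\Lambda$ of the values in $\{0,\dots,\Lambda+n-1\}$. So their joint law is at most $(1+n^{-2})^{TN}\mathbb M$, where $\mathbb M$ is uniform on $\{0,\dots,\Lambda+n-1\}^{TN}$.

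It follows that the law of $(z,y,M')$ is pointwise at most $\exp(\eta)\,\mathbb I_\alpha\times\mathbb M$, where
$$\eta=\frac{TN}{4B}+\frac{TN}{n^2}\le3n^{-2/3}\le n^{-1/2}\le\epsilon^2 .$$
Let $\mathbb U^*$ be the encoding of $\mathbb U\times\mathbb M$. By (1) and Proposition 13, the first quantity in (6) is at most $\exp(2\eta+2\cdot10^6\epsilon^2)$. The second is at least $3\epsilon-2\eta>2\epsilon$. ∎

### 4.5 Completing the proof of Theorem 1

If $\epsilon\le\epsilon_0$, apply Lemma 5 to the family of Proposition 14, with $\beta=3\cdot10^6\epsilon^2$.

Suppose that $\epsilon_0<\epsilon\le1/3$, and let $C=2/\epsilon_0^2$. Apply Proposition 14 with parameters $\lfloor n/C\rfloor$, $b'=\lfloor b/C\rfloor$ and $\epsilon_0$, and call the resulting function $f'$. On $C$ disjoint groups of variables, define
$$f=\sum_{i=0}^{C-1}2^{ib'}f'(x^{(i)}).$$
This is a weighted sum with weights below $2^b$. Give every group the same target $p_\alpha$. One sample of $f$ then encodes $C$ independent samples of $f'(p_\alpha)$.

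Any two of the distributions $f'(p_\alpha)$ differ by more than $2\epsilon_0$ on some event. Hoeffding's inequality, applied to the frequency of that event, shows that their $C$-th powers are at distance at least $1-2\exp(-2C\epsilon_0^2)>2/3\ge2\epsilon$. Lemma 5 now applies with $\beta=6\cdot10^6$. This is $O(\epsilon^2)$ because $\epsilon>\epsilon_0$. ∎

### 4.6 Proofs of Lemmas 9, 10 and 11

**Proof of Lemma 9.** Every even set is an edge-disjoint union of cycles. So
$$Z(x)\le\prod_{\text{cycles }C}\Big(1+\prod_{e\in C}x_e\Big)\le\exp\Big(\sum_{C}\prod_{e\in C}x_e\Big).$$
Let $A$ be the symmetric matrix with off-diagonal entries $x_e$ and zero diagonal. Its Frobenius norm is $\rho$. The cycles of length $j\ge3$ have total weight at most $\mathrm{tr}(A^j)/(2j)\le\rho^j/(2j)$. The sum of these bounds is at most $-\frac12\ln(1-\rho)$. ∎

**Proof of Lemma 10.** For a scalar $0\le x<1/m$, Lemma 9 gives $Z(x)\le(1-mx)^{-1/2}$. In particular $Z_0\le Z(t)\le\sqrt d=q^2$. The even sets with fewer than $\ell$ edges contribute at most
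$$(1-1/\ell)^{-\ell}\,Z\big((1-1/\ell)t\big)\le4\sqrt\ell=4q^{3/2}$$
to $Z(t)$. Those with more than $L$ edges contribute at most
$$\Big(1+\frac1{2d}\Big)^{-L}Z\Big(\Big(1+\frac1{2d}\Big)t\Big)\le\exp(-q/4)\sqrt{2d}\le q^{3/2}.$$
So $Z(t)-Z_0\le5q^{3/2}$. Since $q$ is large, it remains to show that $Z(t)\ge\sqrt d/9$.

Let $\zeta_1,\dots,\zeta_m$ be independent uniform signs, and let $W=\sum_i\zeta_i$. Put $\gamma=\operatorname{artanh}t\in[t,2t]$. Using $1\pm t=\sqrt{1-t^2}\exp(\pm\gamma)$, we get
$$Z(t)=\mathbf E\prod_{i<i'}(1+t\zeta_i\zeta_{i'})=(1-t^2)^{N/2}\exp(-\gamma m/2)\,\mathbf E\exp(\gamma W^2/2)\ge\tfrac34\exp(-1)\,\mathbf E\exp(tW^2/2).$$
We linearize the square by a Gaussian integral, and then use $\ln\cosh x\ge x^2/2-x^4/12$:
$$\mathbf E\exp(tW^2/2)=\int\exp(-x^2/2)\cosh^m(\sqrt t\,x)\,\frac{\mathrm dx}{\sqrt{2\pi}}\ge\int\exp\Big(-\frac{x^2}{2d}-\frac{x^4}{12m}\Big)\frac{\mathrm dx}{\sqrt{2\pi}}.$$
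Since $d^2\le m$, the last exponent is at least $-7/12$ for $|x|\le\sqrt d$. So the integral is at least $0.44\sqrt d$, and $Z(t)\ge0.12\sqrt d$. ∎

**Proof of Lemma 11.** Let $H$ be the union of a balanced quadruple. Each edge of $H$ is covered at least twice, so $|H|\le2L$. Each edge of $H$ lies on a cycle of $H$, because the $S_i$ are even.

Let $\beta(H)$ be the dimension of the cycle space of $H$. The sets $S_1,S_2,S_3$ lie in this space and determine $S_4$. So at most $8^{\beta(H)}$ balanced quadruples have union $H$.

The quantity $8^{\beta(H)}t^{|H|}$ is multiplicative over connected components. The sum in the lemma is therefore at most $\exp(\Sigma)$, where $\Sigma$ is the sum of $8^{\beta(H)}t^{|H|}$ over nonempty, connected, bridgeless edge sets $H$ with at most $2L$ edges.

By Robbins' theorem [Rob39], such a graph can be built from one cycle by adding $\beta(H)-1$ ears. An *ear* is a path, possibly closed, whose ends lie in the graph built so far and whose other vertices are new. The choices for the first cycle have total weight at most
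$$\sum_{j\ge3}\frac{(mt)^j}{2j}\le\tfrac12\ln d .$$
At each later step the current graph has at most $2L$ vertices, so there are at most $(2L)^2m^{j-1}$ ears with $j$ edges. The choices for the next ear thus have total weight at most
$$\sum_{j=1}^{2L}(2L)^2m^{j-1}t^j\le\frac{8L^3}m=\frac8q .$$
Including a factor of 8 for the cycle and for each ear, we obtain $\Sigma\le4\ln d\,\sum_{i\ge0}(64/q)^i\le8\ln d$. ∎

## 5 General transformations: one function for every accuracy

A nonlinear transformation can select one of many copies of our construction, which keeps its range small. It can also suppress the selected copy most of the time, which handles arbitrarily small $\epsilon$.

**Proof of Theorem 4.** Let $n_0=\lfloor b/4\rfloor$. Carry out the construction of Proposition 14 with $(n_0,n_0,\epsilon_0)$ in place of $(n,b,\epsilon)$. Let $f_0$ be the function on $\{0,1\}^{n_0}$ that outputs only $(z,y)$.

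By (7), (1) and Proposition 13, the laws $\mathbb Q_\alpha=f_0(p_\alpha)$ for $\alpha\in\mathcal C$ have pairwise distances greater than $2\epsilon_0$, and they satisfy $\chi^2(\mathbb Q_\alpha\|\mathbb U)\le1$. The distribution $\mathbb U$ also has the form $f_0(p)$: give every $A_j$ and $A_j'$ mean $1/(2B+1)$, and make every $R$ fair.

Let $J$ be the largest power of two with $Jn_0\le n/2$. The input of $f$ consists of strings $x^{(0)},\dots,x^{(J)}\in\{0,1\}^{n_0}$, a further $\log J$ bits that encode an index $i\in[J]$, and one switch bit. This is at most $n$ bits. The output is $(i,f_0(x^{(i)}))$ if the switch is 1, and $(i,f_0(x^{(0)}))$ otherwise. There are at most $J2^{n_0}\le2^b$ possible outputs, so we may encode them in $\{0,1\}^b$. The function $f$ does not depend on $\epsilon$.

Given $\epsilon\le10^{-8}$, let $\kappa=2\epsilon/\epsilon_0\le1$. Fact 6, over the alphabet $\mathcal C$, gives at least $|\mathcal C|^{J/3}=b^{\Omega(n)}$ words $(\alpha^1,\dots,\alpha^J)$. Each word defines a target in which the index is uniform, the switch has mean $\kappa$, $f_0(x^{(0)})$ has law $\mathbb U$, and $x^{(i)}$ has means $p_{\alpha^i}$. Given $i$, the second component of the output then has law $(1-\kappa)\mathbb U+\kappa\mathbb Q_{\alpha^i}$.

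Each of these output distributions has $\chi^2$ divergence at most $\kappa^2$ from the product of the uniform distribution on $[J]$ with $\mathbb U$. Two words differ in at least half of their positions, so their output distributions are at distance greater than $\kappa\epsilon_0=2\epsilon$. Lemma 5, with $\beta=\kappa^2$, completes the proof. ∎

## 6 Conclusion and open problems

We have determined, up to constant factors, the worst-case sample complexity of learning transformed product distributions. We have done the same for weighted sums whose weights range from quasi-polynomial to exponential size, provided $\epsilon$ is not too small. Three questions remain.

**Weights of polynomial size?** For weights at most $\mathrm{poly}(n)$ and small constant $\epsilon$, the worst case lies between the $\Omega(n)$ of [DDS11] and the $O(n\log\log n)$ of Theorem 2. Theorem 4 shows that a better upper bound would have to use more than the size of the range.

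**Weighted sums at very high accuracy?** Corollary 3 assumes $\epsilon\ge b^{-1/4}$. Is $\Theta(n\log b/\epsilon^2)$ still the answer for smaller $\epsilon$?

**Natural hard weights?** Our weights depend on the randomly chosen sets $V_a$, and our constants are very poor. Is there a simple explicit sequence of weights that requires $\omega(n)$ samples at constant accuracy?
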